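# A tight scenario bound for the two-stage robust weighted vertex $p$-center problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage robust weighted vertex $p$-center problem $(RPCP_2)$, $p$ of $m$ sites are opened before the demands and distances of $n$ nodes are known, and the maximum regret is minimized. For box uncertainty, Duran-Mateluna, Ales, Elloumi and Jorquera-Bravo proved that $n\binom{m}{p}$ scenarios suffice. We prove that one list of at most $n(p+1)$ scenarios contains a worst case for every solution. For all $n>p$ this number is optimal as a function of $n$ and $p$, even if only the optimal value must be preserved. The problem with box uncertainty then reduces to $m-p+2$ deterministic $p$-center problems. The upper bounds follow from a formula for the maximum regret. It holds for every compact uncertainty set that is closed under resetting parameters to their lower bounds, such as a budgeted set with upward deviations. Finally, when $p$ is part of the input, the decision problem is $\Theta_2^{\mathrm P}$-complete for boxes, and $\Sigma_2^{\mathrm P}$-complete for general polytopes of distances with certain demands.

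**Keywords:** discrete location; $p$-center problem; minmax regret; scenario reduction; computational complexity

## 1 Introduction

The weighted vertex $p$-center problem $(PCP)$ asks for $p$ sites, out of $m$ candidates, that minimize the largest weighted distance from one of $n$ demand nodes to its nearest open site. This largest value is the *radius*. The model is common in emergency logistics, where sites must be chosen while demands and travel times are still uncertain.

In the two-stage robust problem $(RPCP_2)$, the sites are opened first, then a *scenario* fixes the data, and then the nodes are allocated. A solution is judged by its *robustness cost*: the largest amount by which its radius can exceed the best radius for the same scenario. In the single-stage problem $(RPCP_1)$, the allocations are also fixed in advance.

The main theorem of [Duran-Mateluna et al., 2023] concerns box uncertainty. It associates with each solution $n$ scenarios, one of which is a worst case for that solution. These scenarios depend on the solution, so the resulting formulations involve $n\binom mp$ of them, each with its own deterministic problem. We determine how many scenarios are really needed.

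### 1.1 Contribution and Outline

Our results are the following.

1. For every *one-sided* uncertainty set (Definition 1), the robustness cost of all solutions can be expressed through the same $m$ deterministic radii (Theorem 1). For a box this gives a closed formula.
2. For a box, $n(p+1)$ scenarios contain a worst case for every solution. If the demands are certain, $np+1$ scenarios do (Theorem 2). For $n=m=100$ and $p=5$, the general bound drops from about $7.5\cdot10^9$ to $600$.
3. Neither bound can be lowered, even if only the optimal value is to be preserved. We prove this for all $n>p\ge1$ and all $n>p\ge2$ respectively, on instances with $m=n(p+1)$ (Theorem 3).
4. For a box, $m-p+1$ deterministic problems turn $(RPCP_2)$ into one ordinary $(PCP)$ with $n(p+1)$ nodes (Corollary 1). We also treat discrete budgets with upward deviations (Corollary 2) and $(RPCP_1)$ (Corollary 3).
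5. With $p$ in the input, the decision problem is $\Theta_2^{\mathrm P}$-complete for boxes and for these budgeted sets (Theorem 4). For general polytopes with certain demands it is $\Sigma_2^{\mathrm P}$-complete (Theorem 5).

Section 2 discusses earlier work. Section 3 contains the structural results and the formulations. Section 4 treats complexity, and Section 5 concludes. The paper is theoretical and reports no experiments.

## 2 Literature review

### 2.1 The deterministic weighted vertex $p$-center

Several MILP formulations of $(PCP)$ have polynomial size, for instance those of [Elloumi et al., 2004] and [Ales and Elloumi, 2018]. The problem can also be solved by binary search over set covering problems of the kind studied in [Toregas et al., 1971]. Very large instances are solved in [Contardo et al., 2019] and [Gaar and Sinnl, 2022]. Our reduction can use any exact method that accepts an arbitrary nonnegative cost matrix.

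### 2.2 Uncertainty representation and solution methods

[Averbakh and Berman, 1997] reduce the minmax regret $p$-center problem with interval demands and certain distances to $n+1$ deterministic problems. [Averbakh, 2000] develops this approach for general minimax problems, and [Volgenant and Duin, 2010] accelerate it for several bottleneck problems. We borrow two ideas from this line of work: making one element expensive while all others stay cheap, and rewriting the regret as a deterministic bottleneck objective. The additional difficulty in $(RPCP_2)$ is that the cost of a node is a minimum of $p$ uncertain quantities. A worst case may have to raise all of them, and which ones they are depends on the solution.

Uncertain distances are studied for $(RPCP_1)$ in [Lu and Sheu, 2013] and [Lu, 2013]. The closest work is [Duran-Mateluna et al., 2023]. For a solution $S$ and a node $i$, its scenario $w_i(S)$ puts the demand of $i$ and the distances from $i$ to $S$ at their upper bounds, and everything else at its lower bound. Theorem 1 of that paper states that some $w_i(S)$ is a worst case for $S$. To our knowledge, no polynomial bound on the total number of scenarios was known for $(RPCP_2)$. Table 1 compares the bounds.

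| Article | Stages | Uncertain data | Scenarios |
|---|---|---|---|
| [Averbakh and Berman, 1997] | one | demands | $n$ |
| [Lu, 2013] | one | demands, distances | $np^n\binom mp$ |
| [Duran-Mateluna et al., 2023] | two | demands, distances | $n\binom mp$ |
| This paper | one | demands, distances | $2n$ |
| This paper | two | distances | $np+1$, tight for $n>p\ge2$ |
| This paper | two | demands, distances | $n(p+1)$, tight for $n>p$ |

Table 1: Number of scenarios that suffice under box uncertainty.

[Becker et al., 2026] reduce uncertainty polytopes to their vertices when the objective is affine in the uncertain data, which the radius is not. [Grüne et al., 2026] prove $\Sigma_2^{\mathrm P}$-completeness for many interval regret problems with linear objectives. [Lhomme, 2026] studies regret problems that lie in $\mathrm P^{\mathrm{NP}}$ because their definition involves only polynomially many benchmark values. For $(RPCP_2)$, this last property is a consequence of Theorem 1.

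## 3 Robust weighted vertex $p$-center problem

After defining the problem, we derive the formula for the robustness cost. We then prove the scenario bound and its optimality, and deduce the formulations.

### 3.1 Problem definition

Let $V$ be the set of $n$ nodes and $U$ the set of $m$ sites, with $1\le p<m$. Let $\Omega$ be the family of $p$-element subsets of $U$, called *solutions*. A scenario $w$ consists of demands $d_i^w\ge0$ and distances $t_{ij}^w\ge0$ for $i\in V$ and $j\in U$. As in [Duran-Mateluna et al., 2023], no triangle inequality is imposed.

For nonempty $K\subseteq U$, write $t^w(i,K)=\min_{l\in K}t^w_{il}$. Given a compact set $W$ of scenarios, define

$$Z(w,S)=\max_{i\in V}d_i^w\,t^w(i,S),\qquad Z^*(w)=\min_{S\in\Omega}Z(w,S),$$

$$DEV(w,S)=Z(w,S)-Z^*(w),\qquad RC(S)=\max_{w\in W}DEV(w,S).$$

Problem $(RPCP_2)$ is to find a solution attaining $RC^*=\min_{S\in\Omega}RC(S)$.

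**Definition 1** *A compact set $W$ is* one-sided *if it has a componentwise smallest element $w^-=(d^-,t^-)$, and if replacing any coordinates of a scenario of $W$ by those of $w^-$ yields a scenario of $W$.*

The following sets are one-sided:

- the *box* $\{w: w^-\le w\le w^+\}$, where $w^+=(d^+,t^+)$;
- the *budgeted set* $W_\Gamma$, for an integer $\Gamma\ge1$, whose scenarios are obtained from $w^-$ by moving at most $\Gamma$ parameters to their values in $w^+$;
- the part of the box where $\sum_e f_e(w_e-w_e^-)\le\Gamma$, for continuous nondecreasing functions with $f_e(0)=0$. This covers continuous budgets and the upper orthant of an axis-parallel ellipsoid.

**Definition 2** *A finite nonempty set $W'\subseteq W$ is* exact *if $\max_{w\in W'}DEV(w,S)=RC(S)$ for every $S\in\Omega$. It is* value-preserving *if $\min_{S\in\Omega}\max_{w\in W'}DEV(w,S)=RC^*$.*

Every exact set is value-preserving. Our upper bounds concern exact sets, and our lower bounds hold for all value-preserving sets.

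It is convenient to treat each node separately. Write $[a]_+=\max\{a,0\}$. For $i\in V$ and $\emptyset\ne K\subsetneq U$, let

$$D_i(w,K)=d_i^w\,t^w(i,K)-Z^*(w),\qquad R_i(K)=\max_{w\in W}\,[D_i(w,K)]_+ .$$

Since $DEV(w,S)=\max_i D_i(w,S)\ge0$, we have

$$RC(S)=\max_{i\in V}R_i(S).\tag{1}$$

### 3.2 A formula for the robustness cost

Throughout the rest of Section 3, $W$ is one-sided.

**Definition 3** *The* forced radius *of site $j$ is $B_j=\min\{Z(w^-,T): T\in\Omega,\ j\in T\}$.*

Let $T^0$ be an optimal solution for $w^-$. Then $B_j=Z^*(w^-)$ for $j\in T^0$. Each other $B_j$ is the value of a $(PCP)$ in which $j$ must be open. This can be enforced by one extra node at distance $0$ from $j$ and far from all other sites. Thus $m-p+1$ deterministic problems give all forced radii.

**Lemma 1** *For every $w\in W$ and $i\in V$,*

$$Z^*(w)\ \ge\ \min_{j\in U}\max\{B_j,\ d_i^w t_{ij}^w\}.$$

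*Equality holds if $w$ differs from $w^-$ only in the demand and the distances of node $i$.*

**Proof** Let $T$ be optimal for $w$, and let $j\in T$ be nearest to $i$ in $w$. Then $Z^*(w)\ge d_i^wt_{ij}^w$. Moreover $Z^*(w)=Z(w,T)\ge Z(w^-,T)\ge B_j$. This proves the inequality.

Suppose now that $w$ differs from $w^-$ only at node $i$. Take any site $j$ and a solution $T\ni j$ attaining $B_j$. In scenario $w$, every node other than $i$ is within weighted distance $B_j$ of $T$, and node $i$ is within weighted distance $d_i^wt_{ij}^w$. Hence $Z^*(w)\le\max\{B_j,d_i^wt_{ij}^w\}$. $\square$

**Lemma 2** *If $w\in W$ and $D_i(w,K)>0$, then some site $j\notin K$ satisfies $Z^*(w)\ge\max\{B_j,\ d_i^wt_{ij}^-\}$.*

**Proof** Lemma 1 gives a site $j$ with $Z^*(w)\ge\max\{B_j,d_i^wt_{ij}^w\}$. If $j$ were in $K$, we would have $d_i^wt^w(i,K)\le d_i^wt^w_{ij}\le Z^*(w)$, contrary to the hypothesis. So $j\notin K$, and $t_{ij}^w\ge t_{ij}^-$ completes the proof. $\square$

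The observation that $j\notin K$ corresponds to Lemma 1 of [Duran-Mateluna et al., 2023]. The forced radii allow us to forget everything about the competing solution except this one site.

**Theorem 1** *Let $W$ be one-sided, $i\in V$ and $\emptyset\ne K\subsetneq U$. Then*

$$R_i(K)=\max_{j\notin K}\ \max_{w\in W}\ \big[d_i^w\,t^w(i,K)-\max\{B_j,\ d_i^wt_{ij}^-\}\big]_+ .\tag{2}$$

*If $W$ is a box, set $A_{ij}=\max\{B_j,\ d_i^+t_{ij}^-\}$. Then*

$$R_i(K)=\Big[d_i^+\,t^+(i,K)-\min_{j\notin K}A_{ij}\Big]_+ .\tag{3}$$

**Proof** Lemma 2 bounds every positive $D_i(w,K)$ by the right side of (2). This gives "$\le$".

For "$\ge$", fix $j\notin K$ and $w\in W$. Let $w'$ keep the values $d_i^w$ and $t^w_{il}$ for $l\in K$, and agree with $w^-$ elsewhere. Then $w'\in W$, it differs from $w^-$ only at node $i$, and $t^{w'}_{ij}=t^-_{ij}$. The equality case of Lemma 1 gives $Z^*(w')\le\max\{B_j,d_i^wt^-_{ij}\}$. Therefore

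$$D_i(w',K)\ \ge\ d_i^w\,t^w(i,K)-\max\{B_j,d_i^wt_{ij}^-\},$$

which proves (2).

For $d,\theta\ge0$ we have

$$\big[d\theta-\max\{B_j,d\,t^-_{ij}\}\big]_+=\min\big\{[d\theta-B_j]_+,\ d\,[\theta-t^-_{ij}]_+\big\}.$$

This expression is nondecreasing in $d$ and in $\theta$. For a box, the inner maximum in (2) is thus attained at $w^+$, which gives (3). $\square$

The optimal radius $Z^*(w)$ no longer appears in (2), and the maximum over $w$ involves only $|K|+1$ coordinates.

### 3.3 Reducing the number of scenarios

Let $W$ be a box. For each node $i$, list the sites as $j_{i1},\dots,j_{im}$ in nondecreasing order of $A_{ij}$.

**Definition 4** *For $i\in V$ and $j\in U$, scenario $w^{i,j}$ is defined as follows:*

- *node $i$ has demand $d_i^+$, distance $t^-_{ij}$ to site $j$, and distance $t^+_{il}$ to every site $l\ne j$;*
- *all data of the other nodes are at their lower bounds.*

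Unlike $w_i(S)$, this scenario penalizes every solution that omits $j$.

**Theorem 2** *Let $W$ be a box.*

*(a) The set $\{w^{i,j_{ik}}: i\in V,\ 1\le k\le p+1\}$, which has at most $n(p+1)$ elements, is exact.*

*(b) If $d^-=d^+$, there is an exact set with at most $np+1$ elements.*

**Proof** (a) Let $S\in\Omega$. If $RC(S)=0$, every scenario is a worst case. Otherwise choose $i$ with $R_i(S)=RC(S)$, and let $j=j_{ik}$ be the first site in the list of $i$ that is not in $S$. As $|S|=p$, we have $k\le p+1$. By (3), $RC(S)=d_i^+t^+(i,S)-A_{ij}$.

Scenario $w=w^{i,j}$ satisfies

$$Z(w,S)\ge d_i^+t^+(i,S)\qquad\text{and}\qquad Z^*(w)\le A_{ij}.\tag{4}$$

The first inequality holds because $j\notin S$, and the second follows from Lemma 1. Hence $DEV(w,S)\ge RC(S)$.

(b) Let $s(i)\in T^0$ be nearest to $i$ in $w^-$. Then $B_{s(i)}=Z^*(w^-)$ and $d_i^+t^-_{i,s(i)}=d_i^-t^-_{i,s(i)}\le Z^*(w^-)$. Since $A_{ij}\ge B_j\ge Z^*(w^-)$ for all $j$, we obtain

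$$\min_{j\in U}A_{ij}=A_{i,s(i)}=Z^*(w^-).\tag{5}$$

We may therefore take $j_{i1}=s(i)$ for every $i$.

Let $w^0$ put the $n$ distances $t_{i,s(i)}$ at their lower bounds and all other distances at their upper bounds. Then $Z^*(w^0)\le Z(w^0,T^0)=Z^*(w^-)$. So $w^0$ satisfies (4) whenever $k=1$, and it can replace the $n$ scenarios $w^{i,j_{i1}}$. $\square$

The next proposition shows that the bound could not have been obtained by discarding some of the scenarios $w_i(S)$. It also shows that Theorem 2, unlike Theorem 1, does not extend to budgeted sets.

**Proposition 1** *Let all demands equal $1$ and let all distances have bounds $0$ and $1$. For the box, every value-preserving subset of $\{w_i(S):i\in V,\ S\in\Omega\}$ has at least $\binom mp$ elements. For $W_\Gamma$ with $\Gamma=p$, every value-preserving set has at least $\binom mp$ elements.*

**Proof** In scenario $w_i(S)$, solution $S$ has radius $1$ and every other solution has radius $0$. This scenario lies in both uncertainty sets, so $RC^*=1$ for both. A value-preserving set must then give every solution a positive deviation, and each $w_i(S)$ does so only for $S$.

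When $\Gamma=p$, a scenario of $W_\Gamma$ that gives $S$ a positive radius spends its whole budget on the distances from one node $i$ to $S$. It therefore equals $w_i(S)$. $\square$

On the box instance, a column-and-constraint generation algorithm that starts with no scenario and adds one $w_i(S)$ per iteration thus needs at least $\binom mp$ iterations.

### 3.4 Optimality of the number of scenarios

**Theorem 3** *Let $n>p\ge1$ and $m=n(p+1)$.*

*(a) There is a box instance with positive demands in which every value-preserving set has at least $n(p+1)$ elements.*

*(b) If $p\ge2$, there is a box instance with all demands equal to $1$ in which every value-preserving set has at least $np+1$ elements.*

**Proof** We construct solutions $S_{ik}$ and numbers $a_{ik}$ such that the deviation of $S_{ik}$ reaches $RC^*$ only in scenarios with $Z^*(w)=a_{ik}$.

*Construction.* Let $V=\{1,\dots,n\}$. Each site will have a *type* in $\{1,\dots,n\}$. Define sets of types by

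$$P_i=\{i\},\quad Q_i=\{1,\dots,p+1\}\setminus\{i\}\qquad(i<p),$$

$$P_i=\{p,\dots,n\}\setminus\{i\},\quad Q_i=\{1,\dots,p-1\}\cup\{i\}\qquad(i\ge p).$$

The sets $P_i$ are nonempty, and two properties hold.

- (P1) No set of at most $p$ types meets every $P_i$. Indeed, a set meeting every $P_i$ contains $1,\dots,p-1$ and at least two elements of $\{p,\dots,n\}$.
- (P2) $Q_i$ has $p$ elements, is disjoint from $P_i$, and meets $P_h$ for every $h\ne i$.

Write $Q_i=\{q_{i1}<\dots<q_{ip}\}$. For each type $q$, create a *main site* of that type, also denoted $q$. For each $i\in V$ and $k\le p$, create a *twin site* $v_{ik}$ of type $q_{ik}$. This gives $m=n(p+1)$ sites.

Let $\rho=m+1$, and let $a_{ik}=(i-1)(p+1)+k$ for $1\le k\le p+1$. In case (a), all demands range over $[1/m,1]$. In case (b), all demands equal $1$ and we redefine $a_{i1}=0$ for every $i$. The distances of node $i$ are given in Table 2, whose rows are disjoint by (P2).

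| Site $l$ | $t^-_{il}$ | $t^+_{il}$ |
|---|---|---|
| main site $q_{ik}$ | $a_{ik}$ | $\rho+a_{i,p+1}$ |
| twin site $v_{ik}$ | $a_{i,p+1}$ | $\rho+a_{ik}$ |
| any site with type in $P_i$ | $a_{i,p+1}$ | $a_{i,p+1}$ |
| any other site | $a_{i,p+1}$ | $\rho+a_{i,p+1}$ |

Table 2: Distances of node $i$.

*Step 1: $A_{ij}=t^-_{ij}$ for all $i$ and $j$.* Since $d_i^+=1$, we must show $B_j\le t^-_{ij}$.

In case (a), every weighted distance in $w^-$ is at most $1$, so $B_j\le1\le t^-_{ij}$.

In case (b), $q_{i1}=1$ for all $i\ge2$. Thus site $1$ is at distance $0$ in $w^-$ from every node $i\ge2$. As $p\ge2$, some solution contains both sites $1$ and $j$, and its radius in $w^-$ is at most $t^-_{1j}$. Hence $B_j\le t^-_{1j}\le p+1$, and the choice $j=q_{11}$ shows that $B_1=0$. This settles the cases $i=1$ and $j=1$. If $i\ge2$ and $j\neq1$, then $t^-_{ij}\ge a_{i2}>p+1\ge B_j$.

*Step 2: $RC^*\ge\rho$.* Let $S\in\Omega$. Call node $i$ *paired* if $S$ contains both $q_{ik}$ and $v_{ik}$ for some $k$, and let $r$ be the number of paired nodes. Deleting one such twin per paired node removes $r$ distinct sites from $S$ and loses no type. So at most $p-r$ types occur in $S$.

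Add to these types one element of $P_i$ for each paired node $i$. By (P1), the resulting set misses some $P_i$. This node $i$ is not paired, and $S$ has no site with type in $P_i$.

Let $k$ be the least index with $q_{ik}\notin S$, or $k=p+1$ if there is none. Then $\min_{j\notin S}t^-_{ij}=a_{ik}$. Since $i$ is not paired, $S$ contains none of $v_{i1},\dots,v_{i,k-1}$. Table 2 then gives $t^+(i,S)\ge\rho+a_{ik}$. By (3) and Step 1, $RC(S)\ge\rho$.

*Step 3: the solutions $S_{ik}$.* Let $S_{i,p+1}$ consist of the main sites $q_{i1},\dots,q_{ip}$. For $k\le p$, obtain $S_{ik}$ from it by replacing $q_{ik}$ with $v_{ik}$. Table 2 and (P2) give

$$t^+(i,S_{ik})=\rho+a_{ik},\qquad \min_{j\notin S_{ik}}t^-_{ij}=a_{ik},\qquad t^+(h,S_{ik})\le m<\rho\quad(h\ne i).$$

Suppose that $DEV(w,S_{ik})\ge\rho$. Demands are at most $1$, so the third relation forces $D_i(w,S_{ik})\ge\rho$. Lemma 2 gives $Z^*(w)\ge d_i^wa_{ik}$. Hence

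$$\rho\ \le\ D_i(w,S_{ik})\ \le\ d_i^w(\rho+a_{ik})-Z^*(w)\ \le\ d_i^w\rho\ \le\ \rho .$$

Equality holds throughout, so $d_i^w=1$ and $Z^*(w)=a_{ik}$.

By Step 2, a value-preserving set contains, for each pair $(i,k)$, a scenario with $DEV(w,S_{ik})\ge\rho$. It therefore has at least as many elements as there are distinct numbers $a_{ik}$. There are $n(p+1)$ in case (a) and $np+1$ in case (b). $\square$

### 3.5 Compact formulations and an exact algorithm

For a box, define a cost matrix with one row for each $i\in V$ and $k\le p+1$:

$$c_{(i,k),l}=\begin{cases}0&\text{if } l=j_{ik},\\ \big[d_i^+t^+_{il}-A_{i,j_{ik}}\big]_+&\text{otherwise.}\end{cases}\tag{6}$$

**Corollary 1** *If $W$ is a box, then $RC(S)=\max_{(i,k)}\min_{l\in S}c_{(i,k),l}$ for every $S\in\Omega$. Hence Algorithm 1 solves $(RPCP_2)$ with $m-p+2$ deterministic $p$-center problems.*

**Proof** The minimum over $l\in S$ is $0$ if $j_{ik}\in S$, and $[d_i^+t^+(i,S)-A_{i,j_{ik}}]_+$ otherwise. The first site of the list of $i$ outside $S$ has rank at most $p+1$. So the maximum over $k$ equals $R_i(S)$ by (3), and (1) concludes. $\square$

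**Algorithm 1:** exact solution of $(RPCP_2)$ under box uncertainty

1. Solve $(PCP)$ for $w^-$, obtaining $T^0$. Set $B_j\leftarrow Z^*(w^-)$ for $j\in T^0$.
2. For each $j\notin T^0$, compute $B_j$ by solving $(PCP)$ for $w^-$ with $j$ open.
3. For each node $i$, find the $p+1$ sites with smallest $A_{ij}$, and build the matrix (6).
4. Solve $(PCP)$ with cost matrix (6). Return its solution and its radius.

The problems of Step 2 are independent of each other. Any compact MILP formulation of $(PCP)$, applied to (6), is a compact formulation of $(RPCP_2)$. For example, the classical one gives

$$(RF)\quad\left\{\begin{array}{lll}\min & z\\ \text{s.t.}& z\ge\sum_{l\in U}c_{(i,k),l}\,y_{ikl},\quad \sum_{l\in U}y_{ikl}=1, & i\in V,\ k\le p+1,\\ &0\le y_{ikl}\le x_l,& i\in V,\ k\le p+1,\ l\in U,\\ &\sum_{l\in U}x_l=p,\quad x\in\{0,1\}^U.\end{array}\right.$$

Budgeted sets also admit small covering systems, although by Proposition 1 they may need $\binom mp$ scenarios. For $\delta\in\{0,1\}$, let

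$$d_i^0=d_i^-,\qquad d_i^1=d_i^+,\qquad A^\delta_{ij}=\max\{B_j,d_i^\delta t^-_{ij}\},\qquad g_\delta=\Gamma-\delta+1 .$$

Let $J_i^\delta$ consist of $p+1$ sites with smallest $A_{ij}^\delta$.

**Corollary 2** *Let $W=W_\Gamma$ and $\rho\ge0$, and let $x$ be the incidence vector of $S\in\Omega$. Then $RC(S)\le\rho$ if and only if $x$ satisfies the $2n(p+1)$ inequalities*

$$g_\delta\Big(x_j+\sum_{l:\,d_i^\delta t^+_{il}\le\rho+A^\delta_{ij}}x_l\Big)+\sum_{l:\,d_i^\delta t^-_{il}\le\rho+A^\delta_{ij}}x_l\ \ge\ g_\delta,\qquad i\in V,\ \delta\in\{0,1\},\ j\in J_i^\delta.\tag{7}$$

**Proof** By (1) and (2), $RC(S)>\rho$ holds exactly when there are $i$, $\delta$ and $j\notin S$ with the following property: raising at most $\Gamma-\delta$ distances makes $d_i^\delta t_{il}>\rho+A^\delta_{ij}$ for all $l\in S$. We may choose $j\notin S$ with smallest $A_{ij}^\delta$, and hence in $J_i^\delta$.

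The property holds exactly when no $l\in S$ has $d_i^\delta t^+_{il}\le\rho+A^\delta_{ij}$, and at most $\Gamma-\delta$ sites $l\in S$ have $d_i^\delta t^-_{il}\le\rho+A^\delta_{ij}$. Together with $x_j=0$, this is precisely the violation of (7). $\square$

By (2), $RC^*$ is $0$ or one of the numbers $d_i^\delta t^\pm_{il}-A^\delta_{ij}$. A binary search over these values therefore solves the budgeted problem with $O(\log(nm))$ systems (7).

### 3.6 Adaptation to the single-stage problem

A solution of $(RPCP_1)$ is a set $S\in\Omega$ together with an allocation $\sigma:V\to S$. Its robustness cost is $\max_{w\in W}\big(\max_i d_i^wt^w_{i\sigma(i)}-Z^*(w)\big)$.

**Corollary 3** *Let $W$ be a box. The scenarios $w^{i,j_{i1}}$ and $w^{i,j_{i2}}$, $i\in V$, contain a worst case for every solution of $(RPCP_1)$. Moreover, $(RPCP_1)$ is the deterministic $p$-center problem with costs $[d_i^+t^+_{il}-\min_{j\ne l}A_{ij}]_+$.*

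**Proof** The deviation of $(S,\sigma)$ is nonnegative in every scenario, so its robustness cost equals $\max_iR_i(\{\sigma(i)\})$. The second claim follows from (3).

For the first claim, we may assume that this maximum is positive. Let it be attained at $i$, and let $j$ be the first of $j_{i1},j_{i2}$ that differs from $\sigma(i)$. In scenario $w^{i,j}$, node $i$ has cost $d_i^+t^+_{i\sigma(i)}$, and $Z^*(w^{i,j})\le A_{ij}$ by Lemma 1. By (3), this scenario is a worst case. $\square$

For $(RPCP_1)$ with certain demands, a reduction to polynomially many deterministic problems already follows by applying [Averbakh, 2000] to the $nm$ node–site pairs.

## 4 Complexity study

We consider the problem of deciding whether $RC^*\le\rho$, where the data are rational and $p$ is part of the input. The class $\Theta_2^{\mathrm P}$ consists of the problems decidable in polynomial time with logarithmically many queries to an NP oracle. It contains NP and coNP, and is contained in $\Sigma_2^{\mathrm P}$.

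### 4.1 One-sided uncertainty sets

Let $\tau(G)$ be the minimum size of a vertex cover of a graph $G$. We use the following result of [Wagner, 1987] and [Spakowski and Vogel, 2000]: given two graphs $G$ and $H$, deciding whether $\tau(G)\le\tau(H)$ is $\Theta_2^{\mathrm P}$-complete.

**Theorem 4** *Deciding whether $RC^*\le\rho$ is $\Theta_2^{\mathrm P}$-complete for each of the following classes: boxes; budgeted sets $W_\Gamma$ with $\Gamma$ in the input; and one-sided polytopes given by linear inequalities, with certain demands. Hardness holds with unit demands.*

**Proof** *Membership.* Once the $B_j$ are known, the condition $RC(S)\le\rho$ can be tested in polynomial time. We use (3) for boxes, (7) for budgeted sets, and (2) with linear programming for polytopes.

To fix the $B_j$ with few queries, we use the standard census technique. Let $L=\{d_i^-t^-_{ij}:i\in V,\ j\in U\}$, a set that contains every $B_j$. Let $\nu$ be the number of pairs $(j,b)\in U\times L$ with $B_j\le b$. Whether $\nu\ge r$ is an NP question, so binary search finds $\nu$ with $O(\log(nm))$ queries.

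A last query asks for solutions $T_j\ni j$, one for each $j\in U$, and a solution $S$, such that the numbers $b_j=Z(w^-,T_j)$ satisfy two conditions:

- exactly $\nu$ pairs $(j,b)\in U\times L$ have $b_j\le b$;
- $S$ passes the test above with $b_j$ in place of $B_j$.

Since $b_j\ge B_j$ and $B_j\in L$, the first condition holds exactly when $b_j=B_j$ for all $j$. The answer is therefore yes if and only if $RC^*\le\rho$.

*Hardness.* Let $G$ and $H$ be vertex-disjoint graphs. After adding an isolated edge to each, we may assume $\tau(G),\tau(H)\ge1$. Let $N$ be their total number of vertices, and set $p=N$ and $M=2N+1$.

The nodes are the edges of both graphs and $N$ *counters* $1,\dots,N$, all with demand $1$. The sites are $p+1$ identical copies of each vertex and of each of $N$ further objects $s_1,\dots,s_N$. Table 3 gives the box.

| Node | Its own sites | Distance to its own sites | Distance to other sites |
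|---|---|---|---|
| edge of $G$ | copies of its endpoints | $[0,N]$ | $[0,M]$ |
| edge of $H$ | copies of its endpoints | $[0,N]$ | $M$ |
| counter $r$ | copies of $s_r$ | $[0,N]$ | $[2r,\,N+r]$ |

Table 3: Distances in the proof of Theorem 4.

Let $\kappa=\tau(G)+\tau(H)$. We claim that $Z^*(w^+)=N+\kappa$. A minimum vertex cover of $G\cup H$, together with $s_{\kappa+1},\dots,s_N$, has this radius. Conversely, a solution of radius less than $M$ uses at least $\kappa$ sites to cover the edges. One of the $N-\kappa+1$ counters $\kappa,\dots,N$ then has none of its own sites open, so the radius is at least $N+\kappa$.

In $w^-$, only the edges of $H$ must be covered, and counter $r$ costs $2r$ when none of its own sites is open. The same argument gives $Z^*(w^-)=2\tau(H)$.

Every solution $S$ omits a copy of each site, and copies have equal values $A_{ij}$. By (5), $\min_{j\notin S}A_{ij}=Z^*(w^-)$ for every $i$. Equations (1) and (3) give $RC(S)=Z(w^+,S)-Z^*(w^-)$, and hence

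$$RC^*=N+\tau(G)-\tau(H).$$

So $RC^*\le N$ if and only if $\tau(G)\le\tau(H)$.

This box is also a one-sided polytope with certain demands. Finally, for $\Gamma=p+1$, formula (2) gives the same robustness costs for $W_\Gamma$ as for the box, because it involves only $p+1$ coordinates of $w$. $\square$

Unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm can therefore turn every box instance into a MILP with optimal value $RC^*$. In this sense, a hard preprocessing phase such as Steps 1 and 2 of Algorithm 1 cannot be avoided.

### 4.2 General polytopes

We use the following result of [Stockmeyer, 1976] and [Wrathall, 1976]. Given a CNF formula $\varphi(X,Y)$ with three literals per clause, it is $\Sigma_2^{\mathrm P}$-complete to decide whether some assignment $\alpha$ of $X$ makes $\varphi(\alpha,Y)$ unsatisfiable.

**Theorem 5** *If the demands are certain and $W$ is an arbitrary nonempty polytope given by linear inequalities, deciding whether $RC^*\le\rho$ is $\Sigma_2^{\mathrm P}$-complete. Hardness holds with unit demands.*

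**Proof** *Membership.* We have $RC(S)>\rho$ if and only if there are a node $i$, a solution $T$ and an allocation $\sigma:V\to T$ for which the system

$$w\in W,\qquad d_it^w_{il}-d_ht^w_{h\sigma(h)}>\rho\quad(l\in S,\ h\in V)$$

is feasible. Feasibility can be tested by linear programming. Hence $RC^*\le\rho$ has the form "there is $S$ such that all $(i,T,\sigma)$ pass a polynomial-time test".

*Hardness.* We may assume $X\neq\emptyset$. The sites are the literals, and $p=|X|+|Y|$. Consider the vectors $u\in[0,1]^U$ such that $u_l+u_{\neg l}=1$ for each literal $l$, and such that the three values in each clause sum to at least $1$. They form a polytope containing $(\frac12,\dots,\frac12)$.

There is a node $0$ and one node per variable, all with demand $1$. Each vector $u$ defines a scenario as follows:

- node $0$ is at distance $2u_l$ from each $X$-literal $l$, and at distance $2$ from each $Y$-literal;
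- the node of an $X$-variable is at distance $0$ from its two literals, and $4$ from all others;
- the node of a $Y$-variable is at distance $1-u_l$ from each of its two literals $l$, and $4$ from all others.

Each $u_l$ can be read off from one distance, so these scenarios form a polytope $W$ with an explicit description of polynomial size.

A solution with one literal of each variable is an assignment, and its radius is always at most $2$. Any other solution misses some variable and has radius $4$, so its robustness cost is at least $2$. Let $S$ be an assignment, with $X$-part $\alpha$.

Suppose that $(\alpha,\beta)$ satisfies $\varphi$, and let $u$ be the indicator vector of its true literals. Then $S$ has radius $2$. The solution formed by the negations of the literals of $\alpha$ and by the literals of $\beta$ has radius $0$. Hence $RC(S)\ge2$.

Conversely, suppose that $DEV(w,S)>5/3$ for some $w\in W$. Then $Z(w,S)>5/3$ and $Z^*(w)<1/3$. Variable nodes are within distance $1$ of $S$, so the first inequality is due to node $0$. It gives $u_l>5/6$ for the literals of $\alpha$. By the second inequality, an optimal solution for $w$ is an assignment, and the literals of its $Y$-part $\beta$ have $u_l>2/3$. Every literal that is false under $(\alpha,\beta)$ thus has $u_l<1/3$. The clause inequalities then show that $(\alpha,\beta)$ satisfies $\varphi$.

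Therefore $RC^*\le5/3$ if and only if $\varphi(\alpha,Y)$ is unsatisfiable for some $\alpha$. $\square$

Unless the polynomial hierarchy collapses, the problem over general polytopes thus cannot be solved in polynomial time with calls to a $(PCP)$ solver.

## 5 Conclusions

Under box uncertainty, the two-stage robust weighted vertex $p$-center problem needs at most $n(p+1)$ scenarios, whatever the number of sites. For every $n>p$, some instances need that many. The reason for the upper bound is that a competing solution matters only through the site that serves the critical node. For all one-sided uncertainty sets, the $m$ forced radii therefore replace the optimal radii of all scenarios.

Three questions remain. Our extremal instances use $n(p+1)$ sites, and we have not determined the exact number of scenarios needed when there are fewer sites. Theorem 1 does not cover budgets that allow deviations in both directions, nor shortest-path distances in a network with uncertain edge lengths. Finally, Algorithm 1 should be compared experimentally with the algorithms of [Duran-Mateluna et al., 2023].
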